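# Integer-time spectral form factors of free fermions with Dyson statistics from Pauli exclusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ikeda, Vidmar and Flynn found a closed form for the many-body spectral form factor (SFF) of free fermions whose $L$ quasienergies follow the circular unitary ensemble (CUE). We give a short proof of their formula for every $L$ and every integer time $t\ge1$. The SFF is the squared norm of one antisymmetric polynomial. By the exclusion principle, this polynomial is a sum of orthonormal Slater determinants with one hole in each residue class modulo $t$, and the formula counts the positions of the holes. The proof uses only the Vandermonde determinant and the orthogonality of plane waves. Combined with de Bruijn's integration formulas, the same idea gives explicit product formulas for the circular orthogonal and symplectic ensembles (COE and CSE), again for every $L$ and every integer $t\geq 1$.

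## I. Introduction

Correlations between the energy levels of a quantum system are commonly measured by the spectral form factor, the mean squared modulus of the trace of the evolution operator. Interacting chaotic systems display a ramp that is linear in time. Free fermions with chaotic single-particle levels were found to have an exponential ramp instead [1, 2].

Ikeda, Vidmar and Flynn introduced a model in which this growth can be followed exactly [3, 4]. Its single-particle quasienergies are the eigenphases of a matrix from a circular ensemble with Dyson index $\beta$. Their main theorem concerns the CUE ($\beta=2$). For integers $L,t\geq1$, write $L=Nt+r$ with $0\le r<t$. Then the many-body SFF is

$$
\mathcal K_2(L,t)=(N+2)^r\,(N+1)^{t-r}. \tag{1}
$$

The derivation in Ref. [3] passes through correlation functions, dimer configurations, an alternating binomial sum and a factorization identity. Standard results offer two shorter routes. One uses Rains' theorem on powers of Haar unitaries [5], and the other uses Toeplitz determinants. All three derivations reduce general $t$ to $t=1$ and solve that case by a separate calculation.

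In this work, we prove Eq. (1) by a direct count, with no reduction to $t=1$ and no sum or recursion to evaluate. We expand one determinant, and the SFF is the number of nonzero terms. The technique of expansion comes from the theory of symmetric functions [6–9], and the use of orthogonality to compute such averages follows Refs. [10, 11].

The count also applies to the COE and CSE. For these, Ref. [3] gives transfer matrix algorithms and finds a scaling collapse numerically. We obtain closed forms at all positive integer times, and from them the scaling functions.

Section II defines the model. Section III contains the proof of Eq. (1) and a comparison with the other derivations. Section IV, which is not needed for Eq. (1), treats the COE and CSE. We conclude in Sec. V.

## II. Overview of the model

### A. Circular ensembles and the many-body SFF

For $\beta=1,2,4$, the quasienergies $\theta_1,\dots,\theta_L$ have joint density proportional to $|\Delta|^\beta$ [12], where

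$$
\Delta=\prod_{j<k}(z_k-z_j),\qquad z_j=e^{i\theta_j}. \tag{2}
$$

For $\beta=1,2$ there are $L_\beta=L$ fermionic modes. For $\beta=4$ each quasienergy occurs twice, so $L_4=2L$. The evolution operator and its SFF are

$$
\mathcal U_\beta=\exp\Big(-i\sum_{j=1}^{L_\beta}\theta_j\hat n_j\Big),\qquad
\mathcal K_\beta(L,t)=\big\langle|\mathrm{Tr}\,\mathcal U_\beta^t|^2\big\rangle .
$$

Each mode contributes a factor $1+z_j^{-t}$ to the trace. With $g(\theta)=|1+e^{it\theta}|^2$, this gives

$$
\mathcal K_{\beta}=\Big\langle\prod_{j=1}^L g(\theta_j)\Big\rangle\quad(\beta=1,2),\qquad
\mathcal K_4=\Big\langle\prod_{j=1}^L g(\theta_j)^2\Big\rangle . \tag{3}
$$

Time is an integer throughout, so we may take $\theta_j\in[0,2\pi)$. The SFF is even in $t$ and equals $4^{L_\beta}$ at $t=0$. We therefore assume $t\ge1$.

### B. Slater determinants

We use the inner product

$$
(F,G)=\frac1{L!}\int\frac{d\boldsymbol\theta}{(2\pi)^L}\,\overline F\,G . \tag{4}
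$$

For integer momenta $q_1,\dots,q_L$, write $[q_1,\dots,q_L]=\det[z_j^{q_k}]_{j,k}$. This Slater determinant vanishes if two momenta coincide. Otherwise it is a signed sum of $L!$ distinct monomials, so it has norm one. Determinants with different sets of momenta share no monomial, so they are orthogonal.

The Vandermonde formula says that $\Delta=[0,1,\dots,L-1]$. In particular $\|\Delta\|=1$, and the CUE average of a function $f$ is $(\Delta,f\Delta)$.

## III. Single-particle CUE ($\beta=2$)

### A. Closed-form SFF from counting holes

*Proof of Eq. (1).* By Eq. (3), $\mathcal K_2(L,t)=\|\Psi\|^2$, where

$$
\Psi=\Delta\prod_{j=1}^L(1+z_j^t)=\det\big[z_j^{p}+z_j^{p+t}\big]
=\sum_{\boldsymbol s\in\{0,1\}^L}\det\big[z_j^{\,p+ts_p}\big]. \tag{5}
$$

The columns are labeled by $p=0,\dots,L-1$, and the last step is linearity in each column. In each term, momentum $p$ either stays ($s_p=0$) or moves up by $t$ ($s_p=1$).

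Sort $0,\dots,L-1$ into residue classes modulo $t$, which we call *ladders*. There are $r$ ladders with $N+1$ rungs and $t-r$ ladders with $N$ rungs.

Two momenta in a term of Eq. (5) coincide exactly when some $p$ moves while $p+t$ stays. A term is therefore nonzero exactly when, on each ladder $a,a+t,\dots,a+(n-1)t$, the lowest $h$ momenta stay and the rest move, for some $h\in\{0,\dots,n\}$. The momenta from this ladder are then

$$
a,\ a+t,\ \dots,\ a+nt,\qquad\text{with a single hole at } a+ht. \tag{6}
$$

Different choices of holes give different sets of momenta, so the nonzero terms are orthonormal and $\|\Psi\|^2$ is their number. A ladder with $n$ rungs offers $n+1$ choices. The number of terms is thus $(N+2)^r(N+1)^{t-r}$. ∎

For example, at $L=3$ and $t=2$ the ladders are $\{0,2\}$ and $\{1\}$, and

$$
\Psi=[0,1,2]+[0,1,4]+[2,1,4]+[0,3,2]+[0,3,4]+[2,3,4].
$$

Hence $\mathcal K_2(3,2)=6$. For $t\geq L$ no move is blocked, and all $2^L$ terms survive. This is the plateau.

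### B. Relation to earlier derivations

The two standard routes mentioned in Sec. I are already much shorter than that of Ref. [3], so they are the right point of comparison. We regard both as known, although we have not seen them written out for this model.

Rains [5, Theorem 1.3] proved that the spectrum of the $t$th power of a CUE matrix is distributed as the union of independent CUE spectra, one for each ladder (see also Ref. [13]). Equation (1) then follows from the known value $\mathcal K_2(n,1)=n+1$ [10, 14]. Rains' theorem is a stronger form of the factorization identity of Ref. [3], so its proof is part of the cost of this route. That proof finds the density of the powers by comparing moments, expands $|\Delta|^2$ over permutations, selects those preserving the residue classes, and factors the resulting signed sum. The value at $t=1$ needs a further argument.

Alternatively, the Heine–Szegő identity turns Eq. (3) into the $L\times L$ Toeplitz determinant with symbol $g$. Reordering rows and columns splits it into tridiagonal blocks. These are evaluated by solving $D_n=2D_{n-1}-D_{n-2}$.

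Our proof shares the residue classes with all of these derivations. It needs no integration formula beyond plane-wave orthogonality, no factorization and no base case. The saving comes from expanding the amplitude $\Psi$ before taking its squared modulus. The weight $g=z^{-t}+2+z^t$ shifts momenta in both directions, so fermions can exchange places and terms of both signs appear. These exchanges are the dimers of Ref. [3], and they cause the minus sign in the recursion. The factor $1+z^t$ shifts momenta only upward. Each final state is then reached in exactly one way and contributes $1$ to the norm.

The expansion itself has precedents. After division by $\Delta$, Eqs. (5) and (6) are a special case of the plethystic Murnaghan–Nakayama rule, in its form for elementary symmetric functions. Such rules have been proved by moving beads on an abacus [7–9], whose runners are our ladders. Bump and Gamburd computed moments of characteristic polynomials from the orthogonality of Schur functions [11], and at $t=1$ our argument reduces to the simplest case of theirs. None of these results is assumed in Sec. III A.

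## IV. Single-particle COE and CSE

Let $\Lambda_k=\{-\frac{k-1}2,-\frac{k-3}2,\dots,\frac{k-1}2\}$ be the set of $k$ points with unit spacing centered at zero, with $\Lambda_0$ empty. We now write $L_\beta=Nt+r$ with $0\le r<t$. We will prove that, for $\beta=1,4$ and all integers $L,t\ge1$,

$$
\mathcal K_\beta(L,t)^2=\prod_{c\in\Lambda_r}W^{(\beta)}_{N+1}(c/t)\prod_{c\in\Lambda_{t-r}}W^{(\beta)}_{N}(c/t), \tag{7}
$$

where

$$
W^{(4)}_n(x)=\frac{n+2}{2}\,\big[(n+1)^2-4x^2\big]\sum_{y\in\Lambda_{n+2},\;y>0}\frac{y^2}{y^2-x^2}, \tag{8}
$$

$$
W^{(1)}_n(x)=\frac{(n+1)(n+2)^2(n+3)}{36}\;\frac{(n+1)(n+3)-12x^2}{(n+1)^2-4x^2}. \tag{9}
$$

All arguments in Eq. (7) satisfy $|x|<1/2$, where both functions are finite and positive. Note that $W_0^{(\beta)}=1$.

### A. Ladders with two holes

Let $B$ be the $(n+2)\times n$ matrix defined by

$$
z^{l-1}(1+z)^2=\sum_{k=0}^{n+1}B_{kl}z^k,\qquad l=1,\dots,n.
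$$

We claim that the minor of $B$ obtained by deleting rows $\mu<\nu$ equals $\nu-\mu$.

*Proof.* By linearity in the columns, this minor is the coefficient of the Slater determinant with holes at $\mu,\nu$ in the $n$-variable polynomial $\Delta\prod_j(1+z_j)^2$. Apply the argument of Sec. III A twice with $t=1$. Unit moves without collisions preserve the order of the momenta, so no signs arise.

The first factor leaves a hole at some $h\in\{0,\dots,n\}$. The second factor acts separately on the runs below and above $h$. It leaves one hole $\mu\in\{0,\dots,h\}$ and one hole $\nu\in\{h+1,\dots,n+1\}$. A given pair thus arises once for each $h$ with $\mu\le h<\nu$. ∎

For nonzero weights $d_0,\dots,d_{n+1}$, the Cauchy–Binet formula now gives

$$
\frac{\det[B^T\mathrm{diag}(d)B]}{d_1\cdots d_n}
=d_0d_{n+1}\sum_{\mu<\nu}\frac{(\nu-\mu)^2}{d_\mu d_\nu}
=d_0d_{n+1}\,(S_0S_2-S_1^2). \tag{10}
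$$

Here $S_k=\sum_\mu y_\mu^k/d_\mu$, and $y_\mu=\mu-\frac{n+1}2$ runs over $\Lambda_{n+2}$. This expression is unchanged when all weights are multiplied by the same constant.

### B. Reduction to ladders

We use two classical formulas of de Bruijn [15]. For smooth functions $\phi_1,\dots,\phi_{L_\beta}$ on $[0,2\pi]$,

$$
\int_{\theta_1<\dots<\theta_L}d\boldsymbol\theta\,\det[\phi_k(\theta_j)]=\mathrm{Pf}[A_1(\phi_k,\phi_l)], \tag{11}
$$

$$
\int d\boldsymbol\theta\,\det[\phi_k(\theta_j),\ \phi_k'(\theta_j)]=L!\;\mathrm{Pf}[A_4(\phi_k,\phi_l)], \tag{12}
$$

where the second determinant has two columns for each $j$, and

$$
A_1(\phi,\psi)=\iint d\theta\,d\theta'\,\mathrm{sgn}(\theta'-\theta)\,\phi(\theta)\psi(\theta'),\qquad
A_4(\phi,\psi)=\int d\theta\,(\phi\psi'-\phi'\psi).
$$

For odd $L$, the matrix in Eq. (11) is bordered by a last column with entries $\int\phi_k$, the opposite last row, and a zero in the corner.

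Take the functions to be $e_p(\theta)=e^{ip\theta}$ with $p\in\Lambda_{L_\beta}$. By the Vandermonde formula, the integrand of Eq. (11) is $\prod_{j<k}2i\sin\frac{\theta_k-\theta_j}{2}$. On the ordered region this is a constant multiple of $|\Delta|$. Letting $2L$ points merge in pairs in the same formula shows that the integrand of Eq. (12) is a constant multiple of $|\Delta|^4$.

Now replace each $e_p$ by $ge_p$. The first integrand is multiplied by $\prod_jg(\theta_j)$. The second is multiplied by $\prod_jg(\theta_j)^2$, since column operations remove the terms containing $g'$. By Eq. (3), $\mathcal K_\beta$ is therefore a ratio of Pfaffians. Squaring and reversing the order of the columns gives

$$
\mathcal K_\beta^2=\frac{\det[A_\beta(ge_p,ge_{-q})]}{\det[A_\beta(e_p,e_{-q})]},\qquad p,q\in\Lambda_{L_\beta}, \tag{13}
$$

with both matrices bordered when $\beta=1$ and $L$ is odd.

When $L_\beta$ is even, all momenta lie in $\mathbb Z+\frac12$. For such momenta, $\int d\theta\,\mathrm{sgn}(\theta'-\theta)e_p(\theta)=2e_p(\theta')/(ip)$, and direct integration gives

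$$
A_\beta(e_p,e_{-q})=d(p)\,\delta_{pq},\qquad
d(p)=\begin{cases}-4\pi i\,p&(\beta=4),\\ -4\pi i/p&(\beta=1).\end{cases} \tag{14}
$$

Since $ge_p=e_{p-t}+2e_p+e_{p+t}$, the matrices in Eq. (13) then have one block for each ladder of spacing $t$ in $\Lambda_{L_\beta}$. A ladder with $n$ rungs and center $c=tx$ contributes exactly the ratio (10), with $d_\mu=d\big(t(x+y_\mu)\big)$.

It remains to locate the centers. The ladder starting at $a-\frac{L_\beta-1}2$ has $N+1$ rungs and center $a-\frac{r-1}2$ if $0\le a<r$. It has $N$ rungs and center $a-\frac{r+t-1}{2}$ if $r\le a<t$. These centers fill $\Lambda_r$ and $\Lambda_{t-r}$, and empty ladders contribute $1$. This gives the form of Eq. (7).

To evaluate the factors, we put $m=n+2$ and note that

$$
(x+y_0)(x+y_{n+1})=-\tfrac14\big[(n+1)^2-4x^2\big]. \tag{15}
$$

### C. Circular symplectic ensemble ($\beta=4$)

Here $L_4$ is always even, and we may take $d_\mu=x+y_\mu$. From $\sum_\mu y_\mu=0$ we obtain $S_2=-xS_1$. We also have $xS_0=m-S_1$. Hence

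$$
S_0S_2-S_1^2=-mS_1=-2m\sum_{y\in\Lambda_m,\;y>0}\frac{y^2}{y^2-x^2},
$$

where we have paired $y$ with $-y$. Multiplying by Eq. (15) gives Eq. (8). This completes the proof for the CSE.

### D. Circular orthogonal ensemble ($\beta=1$)

For even $L$ we may take $1/d_\mu=x+y_\mu$. With $\sigma=\sum_\mu y_\mu^2=m(m^2-1)/12$, we find $S_0=mx$, $S_1=\sigma$ and $S_2=x\sigma$. Thus

$$
S_0S_2-S_1^2=-\sigma(\sigma-mx^2),
$$

and dividing by Eq. (15) gives Eq. (9).

For odd $L$ the momenta are integers, and the zero momentum needs separate treatment. For $p\ne0$ the integral preceding Eq. (14) becomes $2[e_p(\theta')-1]/(ip)$. Equation (14) therefore still holds whenever $p,q\neq0$.

Let $X$ be the block matrix $B^T\mathrm{diag}(d)B$ formed with the weight $d(0)=0$. Let $b_p=b_{-p}$ be the coefficient of $e_0$ in $ge_p$, so that the border is $2\pi b$. By bilinearity, there are vectors $u,v$ such that

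$$
A_1(ge_p,ge_{-q})=X_{pq}+b_pu_q+v_pb_q .
$$

Row and column operations with the border remove the last two terms. The bordered determinant is then $4\pi^2\,b^T\mathrm{adj}(X)\,b$, which is $4\pi^2$ times the coefficient of $w$ in

$$
\det(X+w\,bb^T)=\det X+w\,b^T\mathrm{adj}(X)\,b .
$$

The matrix $X+w\,bb^T$ is the same block matrix formed with $d(0)=w$. The same reasoning applies to the denominator of Eq. (13), with $g$ replaced by $1$. Consequently $\mathcal K_1^2$ is the limit of the product of the ratios (10) as $d(0)\to\infty$.

The two outer momenta in Eq. (10) lie outside $\Lambda_L$, so neither is zero. Thus $d(0)$ enters only through $1/d(0)$, which tends to zero. This is the value prescribed by $1/d_\mu=x+y_\mu$ at zero momentum, so the calculation for even $L$ applies unchanged. This completes the proof of Eq. (7).

As a check, at $L=t=2$ Eq. (7) gives $\mathcal K_1=58/15$ and $\mathcal K_4=124/3$. Both agree with direct integration over $\theta_1-\theta_2$.

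### E. Late times and scaling collapse

For $t\ge L_\beta$, each nonempty ladder consists of a single momentum $p\in\Lambda_{L_\beta}$. Since $W_1^{(4)}=6$, we recover the plateau $\mathcal K_4=6^L$ of Ref. [3]. Since $W_1^{(1)}(x)=4-2x^2/(1-x^2)$, we also obtain

$$
\mathcal K_1(L,t)=2^L\prod_{p\in\Lambda_L,\;p>0}\Big[1-\frac{p^2}{2(t^2-p^2)}\Big]\qquad(t\geq L). \tag{16}
$$

Expanding the logarithm and using $\sum_{p>0}p^2=L(L^2-1)/24$ gives

$$
1-\frac{\log_2\mathcal K_1}{L}=\frac{1}{48\ln2}\,\frac{L^2-1}{t^2}+O(L^4/t^4). \tag{17}
$$

The coefficient $1/(48\ln 2)\approx0.03006$ explains the value $0.030$ fitted in Ref. [3].

Finally, let $L,t\to\infty$ through integers with the ratio $L_\beta/t=N+\rho$ fixed, where $0\le\rho<1$. For $\beta=1,4$,

$$
\frac{\ln\mathcal K_\beta}{t}\longrightarrow\int_0^{\rho/2}dx\,\ln W^{(\beta)}_{N+1}(x)+\int_0^{(1-\rho)/2}dx\,\ln W_N^{(\beta)}(x). \tag{18}
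$$

Indeed, the logarithm of Eq. (7), divided by $t$, consists of two midpoint sums of even functions with mesh $1/t$. These functions extend continuously to $|x|\le 1/2$, apart from a term $-\ln(1-4x^2)$ that occurs for $\beta=4$ and even $n\ge2$. That term is nonnegative, convex and integrable. Its midpoint values are bounded by its cell averages, so small neighborhoods of the endpoints contribute uniformly little, and its sums converge as well. This proves Eq. (18).

## V. Discussion and Conclusion

At positive integer times, the CUE form factor counts the states that can be reached from a filled Fermi sea when each fermion may gain momentum $t$ at most once. The exclusion principle leaves one free choice per residue class, namely the position of a hole. The ramp arises because the number of nonempty classes grows with $t$, and it ends at $t=L$, when each fermion has a class to itself.

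For the COE and CSE, each class carries two holes, with an amplitude equal to their separation. Pfaffian expressions for averages of characteristic polynomials in these ensembles are standard [12, 16], but we have not found the evaluation (7) in the literature. It replaces the transfer matrices and partition sums of Ref. [3], and Eq. (18) supplies the COE scaling function that was left open there.

Both arguments require $e^{it\theta}$ to shift the momentum lattice into itself. They do not apply to non-integer times, for which Ref. [3] gives a separate expansion in the CUE case.
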